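# Power-Law Relaxation of Strategic Protection Against SIS Epidemics on Networks with Many Degree Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a networked population takes to reach equilibrium when its members learn by imitation whether to protect themselves against a susceptible-infected-susceptible (SIS) epidemic. We study the degree-based mean-field model of Satapathi and Hota as the largest degree $n$ grows. We assume that infection rates scale as $1/n$, that the rescaled degrees have a smooth density, and that the equilibrium has both protected and unprotected agents. Let $\eta$ be the elasticity of the endemic level with respect to the degree above which agents protect. We prove that the limit dynamics approaches equilibrium as $t^{-1-\eta}$ if $\eta<1$, as $t^{-2}\log t$ if $\eta=1$, and as $t^{-2}$ if $\eta>1$, unless the leading coefficient vanishes. We rule out vanishing for small initial outbreaks in the first case, and for fast imitation in the other two. The exponents do not depend on the speed of imitation. In the same limit, a small outbreak overshoots the equilibrium along an explicit self-similar profile, and the overshoot exactly offsets the infection pressure that was avoided earlier. The finite model stays within $O(1/n)$ of the limit for all time.

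## 1 Introduction

An equilibrium of an epidemic game is a useful forecast only if the population reaches it in reasonable time. This is not guaranteed on a network. An agent's incentive to protect grows with its degree, so when there are many degrees, some agents are almost indifferent and learn slowly. Their choices still affect the risk faced by everyone else.

Two bodies of work bear on this issue. The first couples epidemic models [1] to evolutionary dynamics. For a well-mixed SIS epidemic with replicator dynamics, the equilibria and their local stability are characterized in [2]. Satapathi and Hota [3] extend that model to heterogeneous degrees. They replace fast imitation by instantaneous best response, prove that the resulting system has a unique endemic equilibrium above the epidemic threshold, and observe convergence in simulations. For a well-mixed SIR epidemic, Schecter [4] shows that even very fast imitation responds with a delay. Without behavior, shrinking a small initial SIS outbreak essentially translates the epidemic curve in time [5].

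The second concerns learning in games with static payoffs. The replicator dynamics is a logit response to cumulative payoffs, and its time averages are related to best-response dynamics [6]. Convergence of such exponential-weights learning to a strict equilibrium is exponentially fast [7]. Stationarity and stability with a continuum of payoff types are studied in [8]. In least-squares learning, responding to a running average is known to give convergence exponents that depend on the slope of the feedback [9]. To our knowledge, the rate of convergence has not been determined for the model of [3].

In this paper, we determine this rate when the number of degree classes is large, under the scaling and regularity conditions of Assumption 1. No timescale separation is imposed. The rate is governed by a static elasticity $\eta$, with a transition at $\eta=1$ (Theorem 1). The same number determines how often each of the two cases in the main theorem of [3] occurs (Proposition 1). We then describe the whole trajectory that follows a small outbreak (Theorem 2), and transfer the results to the finite model (Theorem 3). Our proofs start from the logit representation in [6], and one step adapts the Sommerfeld expansion for Fermi–Dirac integrals [10].

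## 2 Networked SIS Epidemic with Many Degree Classes

### 2.1 Coupled Epidemic and Replicator Dynamics

We recall the model of [3]. A proportion $m_d>0$ of the agents has degree $d\in\{1,\dots,n\}$, and the mean degree is $d^{\mathtt{avg}}$. In class $d$, let $y^d$ be the infected proportion and $z^d$ the unprotected proportion among susceptible agents. Protection is dominant for infected agents. As in the equilibrium analysis of [3], we take them to be protected, with infection rate $\beta^d_{\mathtt P}$. Then

$$\dot y^d=-\gamma y^d+(1-y^d)\big(\alpha+(1-\alpha)z^d\big)d\,\Theta,\qquad \Theta=\sum_d\frac{d\,m_d}{d^{\mathtt{avg}}}\beta^d_{\mathtt P}y^d,\tag{1}$$

$$\epsilon\dot z^d=z^d(1-z^d)\big[c_{\mathtt P}-L(1-\alpha)d\,\Theta\big].\tag{2}$$

Here $\gamma>0$ is the recovery rate and $\alpha\in(0,1)$ is the relative risk under protection. The cost of protection is $c_{\mathtt P}>0$, the loss from infection is $L>0$, and $\epsilon\in(0,1]$ is the timescale of imitation. We set

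$$\kappa:=\frac{c_{\mathtt P}}{L(1-\alpha)},\qquad \ell:=\frac{L(1-\alpha)}{\epsilon}.$$

Suppose $\sum_d d^2m_d\beta^d_{\mathtt P}/d^{\mathtt{avg}}>\gamma$. By [3, Theorem 1], there is a unique endemic equilibrium at which classes with $d\Theta<\kappa$ are unprotected and classes with $d\Theta>\kappa$ are protected. We call it *pure* if no class has $d\Theta=\kappa$, and *mixed* otherwise. These are Cases 2(a) and 2(b) of that theorem.

### 2.2 The Large-Degree Limit and Its Equilibrium

Let $x=d/n$, and call $\theta_n:=n\Theta$ the *infection pressure*. Its equilibrium value is denoted $\theta_n^*$. We have $\theta_n=\int y\,d\nu_n$, where $\nu_n$ places mass $n\,d\,m_d\beta^d_{\mathtt P}/d^{\mathtt{avg}}$ at $d/n$.

For a density $f$ on $[0,1]$, write $\langle\varphi\rangle=\int_0^1\varphi f\,dx$ and $M=\langle1\rangle$. We use the norm $\|\varphi\|=\int_0^1|\varphi|\,dx$. Replacing $\nu_n$ by $f\,dx$ gives the *limit dynamics*

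$$\partial_ty=-\gamma y+(1-y)a\theta,\qquad \partial_tz=\ell z(1-z)(\kappa-x\theta),\tag{3}$$

where $a=x(\alpha+(1-\alpha)z)$ and $\theta=\langle y\rangle$. This is a locally Lipschitz equation in $C[0,1]^2$ that preserves $0\le y,z\le1$, so its solutions are global.

Suppose that exactly the agents above a cutoff $X\in[0,1]$ protect. Then $a=a_X$, where $a_X(x)=x$ for $x\le X$ and $a_X(x)=\alpha x$ otherwise. If $\langle a_X\rangle>\gamma$, the endemic level $H(X)$ is the positive root of

$$F(\theta,X):=\Big\langle\frac{a_X}{\gamma+a_X\theta}\Big\rangle=1.\tag{4}$$

Otherwise we set $H(X)=0$. The corresponding infection profile is $y_X=a_XH(X)/(\gamma+a_XH(X))$.

**Assumption 1.** The parameters $\gamma,\alpha,c_{\mathtt P},L,\epsilon$ do not depend on $n$, and the following hold.

1. The density $f\in C^2[0,1]$ is positive on $(0,1)$, and $\sup_X|\nu_n([0,X])-\int_0^Xf|=O(1/n)$.
2. The initial profile $y_0\in C^1[0,1]$ takes values in $[0,1]$ and is not identically zero. The initial profile $z_0\in C^2[0,1]$ takes values in $(0,1)$. The finite model starts from $y_0(d/n)$ and $z_0(d/n)$.
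3. $\kappa<H(1)$.

The first condition holds if $m_d\propto m(d/n)$ and $\beta^d_{\mathtt P}=\beta(d/n)/n$ for positive $C^2$ functions $m$ and $\beta$. The third says that if no susceptible agent protected, the epidemic would persist and the agents of largest degree would prefer to protect.

For $\rho\ge0$, define

$$P(\rho)=\frac{\alpha\rho}{\gamma+\alpha\rho},\qquad \Delta(\rho)=\frac{\rho}{\gamma+\rho}-P(\rho),\qquad \Lambda(\rho)=\log\frac{\gamma+\rho}{\gamma+\alpha\rho}.$$

**Lemma 1.** *Under Assumption 1, $H$ is nondecreasing, Lipschitz, and $C^2$ where it is positive. There is a unique $D\in(0,1)$ with $DH(D)=\kappa$. With $\theta^*:=H(D)$ and $y_*:=y_D$, we have*

$$\eta:=\frac{DH'(D)}{H(D)}=\frac{Df(D)\Delta(\kappa)}{\langle y_*^2\rangle}>0.\tag{5}$$

*Proof.* On $[0,M+1]\times[0,1]$, the function $F$ is $C^2$, with $\partial_XF\ge0$ and $\partial_\theta F\le-c$ for some $c>0$. Also $F(M,X)<1$. These facts and the implicit function theorem give the properties of $H$. The map $X\mapsto XH(X)$ runs from $0$ to $H(1)$ and increases strictly where it is positive, which gives $D$. Finally, at $(\theta^*,D)$ we have $\partial_\theta F=-\langle y_*^2\rangle/\theta^{*2}$ and $\partial_XF=f(D)\Delta(\kappa)/\theta^*$. ∎

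Thus $D$ is the equilibrium cutoff. The next result identifies $1/(1+\eta)$ as the local fraction of protection costs at which the equilibrium of [3] is pure.

**Proposition 1.** *Under Assumption 1, $\theta_n^*=\theta^*+O(1/n)$. Moreover, let $\kappa$ vary with $c_{\mathtt P}$ over $[\kappa_1,\kappa_2]\subset(0,H(1))$. As $n\to\infty$, the Lebesgue measure of the set of $\kappa$ with a pure equilibrium tends to $\int_{\kappa_1}^{\kappa_2}d\kappa/(1+\eta(\kappa))$.*

*Proof.* For $\varphi$ of bounded variation, integration by parts gives

$$\Big|\int\varphi\,d\nu_n-\langle\varphi\rangle\Big|\le\frac Cn\big(\sup|\varphi|+\operatorname{Var}\varphi\big).\tag{6}$$

At the finite equilibrium, $a$ agrees with $a_X$ for $X=\min(1,\kappa/\theta_n^*)$, except possibly on one atom of mass $O(1/n)$. Hence the map $\theta\mapsto F(\theta,\min(1,\kappa/\theta))$ equals $1+O(1/n)$ at $\theta_n^*$. It equals $1$ at $\theta^*$ and has slope at most $-c$, which proves the first claim.

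Define $H_n$ as $H$, with $\nu_n$ in place of $f\,dx$. By (6), $H_n=H+O(1/n)$ uniformly. For $d<n$, the equilibrium is pure with exactly the classes $1,\dots,d$ unprotected if and only if

$$\tfrac dnH_n(\tfrac dn)<\kappa<\tfrac{d+1}nH_n(\tfrac dn).$$

The case $d=n$ does not occur for large $n$. These intervals are disjoint, and their total length within $[\kappa_1,\kappa_2]$ tends to $\int_{D(\kappa_1)}^{D(\kappa_2)}H(X)\,dX$. Substituting $\kappa=XH(X)$, with $d\kappa=(1+\eta)H\,dX$, completes the proof. ∎

## 3 Analysis of the Rate of Convergence

Linearizing (1)–(2) says little about large networks, because a class next to the cutoff contributes an eigenvalue $-\ell|\kappa-d\Theta|=O(1/n)$. We instead integrate the replicator equation. Let $\sigma(u)=1/(1+e^{-u})$, $u_0=\sigma^{-1}(z_0)$ and $\bar\theta(t)=t^{-1}\int_0^t\theta$. Then

$$z=\sigma(u),\qquad u(t,x)=u_0(x)+\ell t\big(\kappa-x\bar\theta(t)\big).\tag{7}$$

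Protected and unprotected agents are therefore separated by a front of width $O(1/t)$, whose position is set by the running average of the infection pressure.

Let $g(x)=f(x)\Delta(x\theta^*)$, and define

$$B:=\eta\theta^*\left[\frac{\Delta(\kappa)}{2\gamma}\,\frac{\epsilon}{c_{\mathtt P}}+\frac{\pi^2}{6}\,\frac{Dg'(D)}{g(D)}\,\frac{\epsilon^2}{c_{\mathtt P}^2}\right].\tag{8}$$

The first term comes from the lag of infection behind behavior inside the front, and the second from the width of the front. Clearly $B>0$ for small $\epsilon$. Since $\kappa\Delta'(\kappa)/\Delta(\kappa)>-1$, we also have $B>0$ for every $\epsilon$ if $Df'(D)\ge f(D)$. We now state our main result.

**Theorem 1.** *Under Assumption 1, the solution of (3) satisfies $y\to y_*$ and $z\to\mathbf 1_{[0,D]}$ in $L^1$, and the following hold.*

1. *As $t\to\infty$,*

$$\theta(t)-\theta^*=\begin{cases}A\,t^{-1-\eta}+\dfrac{B+o(1)}{1-\eta}\,t^{-2},&\eta<1,\\[2mm]-(B+o(1))\,t^{-2}\log t,&\eta=1,\\[1mm]-\dfrac{B+o(1)}{\eta-1}\,t^{-2},&\eta>1,\end{cases}\tag{9}$$

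*where the constant $A$ depends on the parameters and the initial condition.*

2. *Regardless of $y_0$,*

$$\int_0^\infty(\theta-\theta^*)\,dt=\frac{\epsilon\theta^*}{c_{\mathtt P}}\big(u_0(D)+\Lambda(\kappa)\big),\qquad \lim_{t\to\infty}z(t,D)=\frac{\gamma+\alpha\kappa}{2\gamma+(1+\alpha)\kappa}.\tag{10}$$

3. *For every positive $m\in C^2[0,1]$, there is $\chi>0$ such that $\int_0^1(y-y_*)m\,dx=\chi(\theta-\theta^*)+O(t^{-2})$.*

The proof is given in Appendix A.4. Since $\eta$ does not involve $\epsilon$, faster imitation leaves the exponents in (9) unchanged. If $B\ne0$, no admissible initial condition converges faster than $t^{-2}$. By part 3, the expected fraction of infected agents inherits the $t^{-1-\eta}$ term. By Proposition 1, the transition at $\eta=1$ occurs exactly where mixed equilibria become as frequent as pure ones.

We next show that $A>0$ for small outbreaks. Let $\Phi(\vartheta)=H(\min(1,\kappa/\vartheta))$, with $\Phi(0)=H(1)$. This is the endemic level reached when agents best respond to the pressure $\vartheta$. By Lemma 1, $\Phi$ is nonincreasing, Lipschitz and $C^2$ near $\theta^*$, with $\Phi(\theta^*)=\theta^*$ and $\Phi'(\theta^*)=-\eta$. Define

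$$\Psi(s)=\Phi(V(s)),\qquad\text{where}\quad sV'=\Phi(V)-V,\quad V(1)=0,$$

$$\Gamma(\vartheta)=(\theta^*-\vartheta)\exp\int_\vartheta^{\theta^*}\Big(\frac{1+\eta}{\Phi(s)-s}-\frac1{\theta^*-s}\Big)ds,\qquad\vartheta\in[0,M].$$

The integrand is bounded, because $\Phi(s)-s=(1+\eta)(\theta^*-s)+O((\theta^*-s)^2)$ vanishes only at $\theta^*$. It follows that $\Gamma$ is $C^1$ with $\Gamma'<0$, and that

$$\Gamma'(\vartheta)\big(\Phi(\vartheta)-\vartheta\big)=-(1+\eta)\Gamma(\vartheta),\qquad \theta^*-\vartheta=\Gamma(\vartheta)+O(\Gamma(\vartheta)^2).\tag{11}$$

**Theorem 2.** *Let Assumption 1 hold and fix $z_0$. Let $r=\langle x\rangle-\gamma>0$, and define the latency $T=r^{-1}\log(1/\theta(0))$.*

1. *There are $T_0,C,\lambda>0$, independent of $y_0$ and of $\epsilon\in(0,1]$, such that if $T\ge T_0$, then $\theta(t)\le e^{-r(T-t)}$ for $t\le T$, and*
$$|\theta(t)-\Psi(t/T)|\le C\big(e^{-\lambda(t-T)}+1/t\big)\qquad\text{for }t\ge T.$$
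2. *If $\eta<1$ and $\epsilon$ is fixed, then $A/T^{1+\eta}\to\eta\,\Gamma(0)>0$ as $T\to\infty$.*

The proof is given in Appendix A.5. The profile $\Psi$ equals $H(1)$ for $1\le s\le H(1)/(H(1)-\kappa)$, and then decreases to $\theta^*$. The epidemic therefore stays near its unprotected level for a time proportional to $T$, however fast agents imitate. A smaller outbreak stretches the epidemic curve in addition to delaying it. By (10), it does not reduce the cumulative infection pressure in the long run.

Finally, we return to the finite model. Define its settling time by $S_n(\delta)=\sup\{t:|\theta_n(t)-\theta_n^*|>\delta\}$.

**Theorem 3.** *Under Assumption 1, $\sup_{t\ge0}|\theta_n(t)-\theta(t)|=O(1/n)$. Consequently, as $\delta\to0$ and $n\delta\to\infty$,*

$$S_n(\delta)\sim\begin{cases}(|A|/\delta)^{1/(1+\eta)},&\eta<1,\ A\ne0,\\ \big(|B|\log(1/\delta)/(2\delta)\big)^{1/2},&\eta=1,\ B\ne0,\\ \big(|B|/((\eta-1)\delta)\big)^{1/2},&\eta>1,\ B\ne0.\end{cases}$$

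The proof is given in Appendix A.6.

**Remark 1.** The power laws describe the finite model down to an accuracy of order $1/n$. We make no claim about finer accuracy at fixed $n$.

## 4 Numerical Illustration

Consider the uniform degree distribution, one of those compared in [3], with $\beta^d_{\mathtt P}=\beta/n$. Then $f=2\beta x$, so $B>0$ for every $\epsilon$. The reproduction number with all susceptible agents unprotected is $\mathcal R=2\beta/(3\gamma)$. By (4), every pair $0<\kappa<\theta^*$ arises for exactly one $\beta$. With $\hat\kappa=\kappa/\gamma$ and $\hat\theta=\theta^*/\gamma$, equation (5) becomes

$$\eta=\frac{\hat\kappa^2\Delta(\kappa)}{I(\hat\kappa)+\alpha^{-2}\big[I(\alpha\hat\theta)-I(\alpha\hat\kappa)\big]},\qquad I(s)=\int_0^s\frac{\rho^3\,d\rho}{(1+\rho)^2}.$$

This tends to $0$ as $\hat\theta\to\infty$, and to $\infty$ as $\hat\theta=2\hat\kappa\to0$. Hence every exponent in $(1,2]$ already occurs for uniform degrees. Table 1 evaluates these formulas; no simulation is involved.

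| $\mathcal R$ | $\theta^*/\gamma$ | $D$ | $\eta$ | Exponent | Approach after a small outbreak |
|---|---|---|---|---|---|
| 2.12 | 1.2 | 0.83 | 1.554 | 2 | from below |
| 2.59 | 1.5 | 0.67 | 0.962 | 1.962 | from above |
| 3.16 | 2 | 0.50 | 0.457 | 1.457 | from above |
| 4.78 | 4 | 0.25 | 0.065 | 1.065 | from above |

*Table 1. Relaxation of the limit dynamics for uniform degrees, with $\alpha=1/2$ and $\kappa=\gamma$.*

## 5 Conclusion

For many smoothly distributed degree classes and an interior protection cutoff, we determined how imitation approaches the equilibrium of the protection game. Whenever the leading coefficient is nonzero, the exponent is $\min(1+\eta,2)$, with a logarithmic correction at $\eta=1$. This exponent can be computed from the equilibrium alone, and faster imitation does not improve it. Degree correlations, unbounded heavy-tailed degree distributions, and the final approach at fixed $n$ are natural subjects for further work.

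## Appendix A: Omitted Proofs

Assumption 1 is in force throughout, and constants may change from line to line. In A.1 and A.2, they are independent of $y_0$ and of $\epsilon\in(0,1]$.

### A.1 A Linear Estimate

When $H(X)>0$, let $b_X=a_X(1-y_X)$. By (4), $\langle b_X\rangle=\gamma$. Also $b_X\ge\gamma\alpha x/(\gamma+M)$.

**Lemma 2.** *For each $p>0$, there are $\lambda,\delta_0,C>0$ with the following property. Let $H(X)>0$. Let $E,b,R\ge0$ be bounded on $[s,t]\times[0,1]$, with $E$ Lipschitz in time and $\|b-b_X\|\le\delta_0$ at all times. If*
$$\partial_tE\le-(\gamma+\alpha px)E+b\langle E\rangle+R\quad\text{a.e.},$$
*then*
$$\|E(t)\|\le Ce^{-\lambda(t-s)}\|E(s)\|+C\int_s^te^{-\lambda(t-t')}\|R(t')\|\,dt'.$$

*Proof.* Let $c_1=\min(1/2,\alpha p/(2\gamma))$ and $\phi=1-c_1x\in[1/2,1]$. Then $(\gamma+\alpha px)\phi\ge\gamma$. Let $c_2=\gamma\alpha\langle x^2\rangle/(\gamma+M)$, so that $c_2\le\langle xb_X\rangle\le\gamma$, and let $\lambda=c_1c_2/2<\gamma$. For $\delta_0=\lambda/\sup f$, we have $\langle\phi b\rangle\le\gamma-\lambda$. Hence

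$$\tfrac d{dt}\langle\phi E\rangle\le-\lambda\langle E\rangle+\langle R\rangle\le-\lambda\langle\phi E\rangle+\langle R\rangle.$$

This gives the claimed bound for $\langle E\rangle$. Inserting it into $\frac d{dt}\|E\|\le-\gamma\|E\|+(1+\delta_0)\langle E\rangle+\|R\|$ and using $\lambda<\gamma$ gives the bound for $\|E\|$. ∎

### A.2 Tracking the Running Average

For $\vartheta\ge0$ and $X=\min(1,\kappa/\vartheta)$, the quantity $\kappa-x\vartheta$ has the sign of $X-x$ for $x\in[0,1]\setminus\{X\}$, and

$$|\kappa-x\vartheta|\ge\kappa|X-x|.\tag{12}$$

Let $X(t)=\min(1,\kappa/\bar\theta(t))$. For $s\le t$, the function $u(s,x)$ differs from $\ell t(\kappa-x\bar\theta(t))$ by at most $U=\sup|u_0|+\ell(\kappa+M)(t-s)$. Therefore

$$|z(s,x)-\mathbf 1_{x\le X(t)}|\le\min\big(1,e^{U-\ell\kappa t|x-X(t)|}\big).$$

The right side has integral at most $2(U+1)/(\ell\kappa t)$. Since $\ell\ge L(1-\alpha)$, we obtain

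$$\|a(s)-a_{X(t)}\|\le\|z(s)-\mathbf 1_{[0,X(t)]}\|\le C\,\frac{1+t-s}t.\tag{13}$$

We also record that (3) implies

$$\dot\theta=\theta\big(\langle a\rangle-\gamma-\langle ay\rangle\big),\qquad0\le\langle ay\rangle\le\theta.\tag{14}$$

**Lemma 3.** *There are $p,t_0,\lambda,C>0$ such that $\dot\theta\ge\theta(2p-\theta)$ for $t\ge t_0$. The time $t_1=\inf\{t\ge t_0:\theta(t)\ge p\}$ is finite, and for $t\ge t_1$,*

$$\|y(t)-y_{X(t)}\|+|\theta(t)-\Phi(\bar\theta(t))|\le C\big(e^{-\lambda(t-t_1)}+1/t\big),\tag{15}$$

$$\big|\Gamma(\bar\theta(t))-(t_1/t)^{1+\eta}\,\Gamma(\bar\theta(t_1))\big|\le C/t.\tag{16}$$

*Proof.* **Step 1: upper bound.** The difference $e=y-y_*$ satisfies

$$\partial_te=-(\gamma+a_D\theta^*)e+a_D(1-y)\langle e\rangle+(a-a_D)(1-y)\theta.$$

Where $e>0$, we have $0\le a_D(1-y)\le b_D$. So Lemma 2 applies on $[0,t]$ to $E=e_+$, with $\theta^*$ in place of $p$, $b=b_D$ and $R=M(a-a_D)_+$.

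If $t\ge1$ and $\bar\theta(t)\ge\theta^*$, then $a_{X(t)}\le a_D$, and (13) yields $\theta(t)-\theta^*\le C/t$. The function $t(\bar\theta-\theta^*)$ has derivative $\theta-\theta^*$, which is thus at most $C/t$ whenever the function is nonnegative. Hence $\bar\theta(t)\le\theta^*+(M+C\log t)/t$ for $t\ge1$.

**Step 2: persistence.** Since $\langle a_D\rangle>\gamma$, we can choose $D'<D$ and $p>0$ with $\langle a_{D'}\rangle\ge\gamma+3p$. By Step 1 and (13), there is $t_0\ge1$ such that $X(t)\ge D'$ and $\langle a(t)\rangle\ge\gamma+2p$ for $t\ge t_0$. Now (14) gives $\dot\theta\ge\theta(2p-\theta)$. As $\theta$ is positive, $t_1$ is finite and $\theta\ge p$ from then on.

**Step 3: tracking.** Fix $t\ge t_1$ and $X=X(t)$, so that $H(X)=\Phi(\bar\theta(t))>0$. On $[t_1,t]$, the difference $e(s)=y(s)-y_X$ satisfies

$$\partial_se=-(\gamma+a_X\theta)e+b_X\langle e\rangle+(a-a_X)(1-y)\theta.$$

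Lemma 2 with $E=|e|$, together with (13), gives (15). By (11) and the identity $t\,d\bar\theta/dt=\theta-\bar\theta$,

$$\tfrac d{dt}\big[t^{1+\eta}\Gamma(\bar\theta)\big]=t^\eta\,\Gamma'(\bar\theta)\big(\theta-\Phi(\bar\theta)\big).$$

By (15), the integral of the right side over $[t_1,t]$ is $O(t^\eta)$. This proves (16). ∎

### A.3 Expansion Inside the Front

Constants may now depend on $\epsilon$. Define

$$v(t)=\frac{u_0(D)+\Lambda(\kappa)}{\ell D}+t\big(\theta^*-\bar\theta(t)\big),\qquad w=\ell Dv=u(t,D)+\Lambda(\kappa),$$

so that $\dot v=-(\theta-\theta^*)$. Put $\mu=\ell\theta^*$, $P_*=P(\kappa)$, $\Delta_*=\Delta(\kappa)$, and

$$\zeta=\mu t(D-x),\qquad\omega=|v|+t|\theta-\theta^*|+1/t.$$

We compare the solution with the trial functions

$$\tilde\theta=\theta^*+\frac{\eta v}t+\frac B{t^2},\qquad q=\frac{a\tilde\theta}{\gamma+a\tilde\theta},\qquad\tilde y=q+\frac{\psi(\zeta)}t,$$

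where $\psi(\zeta)=-\gamma^{-1}\Delta_*\zeta\sigma'(\zeta)\big(1-P_*-\Delta_*\sigma(\zeta)\big)$.

**Lemma 4.** *For each $K$, there are $t_K$ and $C_K$, independent of $y_0$, such that if $s\ge t_K$ and $\omega\le K$ on $[s/2,s]$, then*

$$\|y(s)-\tilde y(s)\|+|\theta(s)-\tilde\theta(s)|\le C_K\,s^{-2}\sup_{[s/2,s]}\omega.$$

*Proof.* Let $t\in[s/2,s]$. All error terms below are uniform in $x$ and may depend on $K$. We use $1/t\le\omega$ throughout. Note that $\tilde\theta-\theta^*=O(\omega/t)$ and $d\tilde\theta/dt=O(\omega/t^2)$.

**Step 1: the shape of $q$.** Substituting $a=x(\alpha+e^u)/(1+e^u)$ gives the exact identity

$$q=P(x\tilde\theta)+\Delta(x\tilde\theta)\,\sigma(\xi),\qquad\xi:=u+\Lambda(x\tilde\theta).\tag{17}$$

By (7), $\xi=\zeta+(x/D)w+h(x)+O(\omega/t)$, where

$$h(x)=u_0(x)+\Lambda(x\theta^*)-\frac xD\big(u_0(D)+\Lambda(\kappa)\big)$$

is $C^2$ and vanishes at $D$. Thus $\xi-\zeta$ is bounded, and

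$$\xi=\zeta+w-\frac{h'(D)\zeta}{\mu t}+O\big((1+\zeta^2)\omega/t\big).$$

Within a bounded distance of $\zeta$, both $\sigma'$ and $\sigma''$ are $O(e^{-|\zeta|})$. Taylor's theorem therefore gives

$$\sigma(\xi)=\sigma(\zeta+w)-\frac{h'(D)}{\mu t}\zeta\sigma'(\zeta)+O\big(e^{-|\zeta|/2}\omega/t\big).\tag{18}$$

**Step 2: consistency of $\tilde y$ with $\tilde\theta$.** Let $Q=\langle y_*^2\rangle/\theta^*$. If $\sigma(\xi)$ is replaced by $\mathbf 1_{\zeta\ge0}$ in (17), then $\langle q\rangle$ becomes

$$\tilde\theta F(\tilde\theta,D)=\tilde\theta-Q(\tilde\theta-\theta^*)+O(\omega/t^2).$$

For the remainder, we use $f(x)\Delta(x\tilde\theta)=g(D)-g'(D)\zeta/(\mu t)+O((1+\zeta^2)\omega/t)$ together with (18). We obtain

$$\begin{aligned}f\,\Delta(x\tilde\theta)\big[\sigma(\xi)-\mathbf 1_{\zeta\ge0}\big]={}&g(D)\big[\sigma(\zeta+w)-\mathbf 1_{\zeta\ge0}\big]-\frac{g(D)h'(D)}{\mu t}\zeta\sigma'(\zeta)\\&-\frac{g'(D)}{\mu t}\zeta\big[\sigma(\zeta)-\mathbf 1_{\zeta\ge0}\big]+O\big(e^{-|\zeta|/2}\omega/t\big).\end{aligned}$$

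We integrate with $|dx|=d\zeta/(\mu t)$. Since $0<D<1$, extending the range of $\zeta$ to $\mathbb R$ causes an error that is exponentially small in $t$. The integrals over $\mathbb R$ that we need are

$$\int\big[\sigma(\zeta+w)-\mathbf 1_{\zeta\ge0}\big]=w,\quad\int\zeta\sigma'=0,\quad\int\zeta\big[\sigma-\mathbf 1_{\zeta\ge0}\big]=-\frac{\pi^2}6,\quad\int\zeta\sigma\sigma'=\frac12.$$

The second and fourth give $\int\psi=\Delta_*^2/(2\gamma)$, so $\langle\psi\rangle/t=g(D)\Delta_*/(2\gamma\mu t^2)+O(t^{-3})$. Altogether,

$$\langle\tilde y\rangle-\tilde\theta=-Q(\tilde\theta-\theta^*)+\frac{g(D)w}{\mu t}+\frac1{t^2}\Big[\frac{g(D)\Delta_*}{2\gamma\mu}+\frac{\pi^2g'(D)}{6\mu^2}\Big]+O(\omega/t^2).$$

By (5), $g(D)w/\mu=Q\eta v$. By (8) and $\mu D=c_{\mathtt P}/\epsilon$, the bracket equals $QB$. The explicit terms cancel, and

$$\langle\tilde y\rangle-\tilde\theta=O(\omega/t^2).\tag{19}$$

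**Step 3: the residual.** Let

$$\mathcal E:=\partial_t\tilde y+\gamma\tilde y-(1-\tilde y)a\tilde\theta=\partial_tq+\frac{(\gamma+a\tilde\theta)\psi}t+\frac{\zeta\psi'-\psi}{t^2}.$$

Since $\partial_tu=\ell(\kappa-x\theta)=\zeta/t+O(\omega/t)$, differentiating (17) gives

$$\partial_tq=\frac{\Delta_*\zeta\sigma'(\zeta)}t+O\big(e^{-|\zeta|/2}\omega/t+\omega/t^2\big).$$

Next, $\gamma+a\tilde\theta=\gamma/(1-q)$ is bounded, and $q=P_*+\Delta_*\sigma(\zeta)+O((1+|\zeta|)\omega)$. The definition of $\psi$ then gives

$$(\gamma+a\tilde\theta)\psi=-\Delta_*\zeta\sigma'(\zeta)+O\big(e^{-|\zeta|/2}\omega\big).$$

The leading terms in $\mathcal E$ cancel, and its last term is $O(e^{-|\zeta|/2}/t^2)$. As $\|e^{-|\zeta|/2}\|=O(1/t)$, we conclude that $\|\mathcal E\|=O(\omega/t^2)$.

**Step 4: comparison.** The difference $e=y-\tilde y$ satisfies

$$\partial_te=-(\gamma+a\theta)e+b\langle e\rangle+b\big(\langle\tilde y\rangle-\tilde\theta\big)-\mathcal E,\qquad b=a(1-\tilde y).$$

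For large $t$, we have $\theta\ge\theta^*/2$, $b\ge0$ and $\|b-b_D\|=O(1/t)$. Apply Lemma 2 to $|e|$ on $[s/2,s]$. The initial term is $O(e^{-\lambda s/2})=O(s^{-3})$, and the forcing is bounded by Steps 2 and 3. This bounds $\|e(s)\|$, and (19) then bounds $|\theta(s)-\tilde\theta(s)|$. ∎

### A.4 Proof of Theorem 1

By (11), (15) and (16), both $\bar\theta-\theta^*$ and $\theta-\theta^*$ are $O(1/t)$. Hence $X(t)\to D$, and (13) and (15) give convergence in $L^1$.

Moreover, $\omega$ is bounded, so Lemma 4 gives $\varrho:=\theta-\tilde\theta=O(t^{-2})$. By the definitions of $v$ and $\tilde\theta$,

$$\theta-\theta^*=-\dot v=\frac{\eta v}t+\frac B{t^2}+\varrho,\qquad\frac d{dt}(t^\eta v)=-t^{\eta-2}\big(B+t^2\varrho\big).\tag{20}$$

Integrating the second equation shows that $v\to0$. The first equation then shows that $\omega\to0$. A second application of Lemma 4 improves the bound to $\varrho=o(t^{-2})$.

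**Part 1.** We integrate (20) again.

- If $\eta<1$, then $t^\eta v$ has a limit, which we denote by $A/\eta$, and $t^\eta v=A/\eta+(B+o(1))t^{\eta-1}/(1-\eta)$.
- If $\eta=1$, then $tv=-(B+o(1))\log t$.
- If $\eta>1$, then $t^\eta v=-(B+o(1))t^{\eta-1}/(\eta-1)$.

Substituting into the first equation of (20) gives (9).

**Part 2.** Since $v\to0$, we have $\int_0^\infty(\theta-\theta^*)\,dt=v(0)$ and $z(t,D)\to\sigma(-\Lambda(\kappa))$. With $\ell D=c_{\mathtt P}/(\epsilon\theta^*)$, this is (10).

**Part 3.** The computation in Step 2 of Lemma 4, with $m$ in place of $f$, gives

$$\int(\tilde y-y_*)m=\frac{\tilde\theta-\theta^*}{\theta^*}\int y_*(1-y_*)m+\frac{m(D)\Delta_*w}{\mu t}+O(t^{-2}).$$

Since $\|y-\tilde y\|=O(t^{-2})$, the claim follows from (20) with

$$\chi=\frac1{\theta^*}\Big[\int y_*(1-y_*)m+\frac{Dm(D)\Delta_*}\eta\Big].\qquad∎$$

### A.5 Proof of Theorem 2

**Part 1.** In this part, constants are independent of $y_0$ and $\epsilon$. By (14), $\dot\theta\le r\theta$, which gives the first bound. For large $T$, it also gives $\theta<p$ on $[0,t_0]$. Hence $\theta\le p$ on $[0,t_1]$ and $\theta(t_1)=p$.

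By Lemma 3, $\dot\theta\ge p\theta$ on $[t_0,t_1]$, so $\int_0^{t_1}\theta\le C_1:=pt_0+1$. For $t\le t_1$, (7) gives $u\ge-\sup|u_0|+\ell(\kappa t-C_1)$. Therefore $\int_0^{t_1}\sup_x(1-z)\,dt\le C$. Integrating $\dot\theta/\theta$ in (14) now yields $\log(p/\theta(0))=rt_1+O(1)$.

Thus $t_1=T+O(1)$ and $\bar\theta(t_1)=O(1/T)$. With $N=\Gamma(0)T^{1+\eta}$, (16) becomes

$$\Gamma(\bar\theta(t))=Nt^{-1-\eta}+O(1/t),\qquad t\ge\max(t_1,T).\tag{21}$$

By (11), $\Gamma(V(t/T))=Nt^{-1-\eta}$. Since $\Gamma^{-1}$ and $\Phi$ are Lipschitz, (15) and (21) prove the second bound for $t\ge\max(t_1,T)$. Enlarging $C$ covers the remaining interval, which has bounded length.

**Part 2.** Fix $k\ge1$ and let $t_2=(N/k)^{1/\eta}$, so that $t_2/T\to\infty$ as $T\to\infty$. For large $T$, (11), (15) and (21) give $\omega\le Ck$ on $[t_2/2,\infty)$ and

$$v(t_2)=k+O(1)+O(k^2/t_2),$$

with constants independent of $k$ and $y_0$. By Lemma 4 and (20), $|\frac d{dt}(t^\eta v)|\le C_kt^{\eta-2}$ for $t\ge t_2$. Since $\eta<1$, integration over $[t_2,\infty)$ gives

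$$\frac A\eta=t_2^\eta\big(v(t_2)+O(C_k/t_2)\big)=N\big(1+O(1/k)+O(C_k/t_2)\big).$$

Letting $T\to\infty$ and then $k\to\infty$ proves the claim. ∎

### A.6 Proof of Theorem 3

**Step 1: the finite model as a perturbation.** For every $x\in[0,1]$, solve (3) from $(y_0,z_0)$ with the given function $\theta_n(t)$ in place of $\theta$. Denote the result by $y_n,z_n,a_n$. At $x=d/n$, it coincides with the solution of (1)–(2).

By (7), $\partial_xz_n\le\sup|u_0'|$. As $0\le z_n\le1$, it follows that $\|\partial_xz_n\|\le1+2\sup|u_0'|$, and so $\|\partial_xa_n\|\le C$. The equation

$$\partial_t\partial_xy_n=-(\gamma+a_n\theta_n)\partial_xy_n+(1-y_n)\theta_n\partial_xa_n$$

then bounds $\|\partial_xy_n\|$ uniformly in $t$ and $n$. With $e=y_n-y$, (6) gives $\theta_n-\theta=\langle e\rangle+O(1/n)$ uniformly in time.

Let $j=\bar\theta_n-\bar\theta$ be the difference of the running averages. By (7), $a_n-a=-Gj$, where

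$$G=(1-\alpha)\ell tx^2\int_0^1\sigma'\Big(u_0+\ell t\big(\kappa-x(\bar\theta+\tau j)\big)\Big)d\tau\ge0.$$

Since $\sigma'(u)\le e^{-|u|}$, (12) gives $\|G\|\le2e^{\sup|u_0|}/\kappa$. With $b=a(1-y)$, we have

$$\partial_te=-(\gamma+a_n\theta_n)e+b\langle e\rangle-(1-y)\theta_nGj+O(1/n),\qquad t\,j'=\theta_n-\theta-j.\tag{22}$$

Because $|j(t)|\le\sup_{[0,t]}|\theta_n-\theta|$, Gronwall's inequality yields $\|e\|+|j|\le C_S/n$ on any bounded interval $[0,S]$.

**Step 2: large times.** Below, $C$ is independent of $S$. Take $\delta_0$ from Lemma 2 with $p=\theta^*/2$. By Theorem 1, for large $S$ we have $\|b-b_D\|\le\delta_0$ and $\theta\ge3\theta^*/4$ on $[S,\infty)$. For large $n$, let $[S,S')$ be the maximal interval on which $\theta_n>\theta^*/2$. Fix $t$ in this interval and let $J(t)=\sup_{[S,t]}|j|$.

Lemma 2 applied to (22) gives

$$|\theta_n-\theta|\le CJ(t)+C_S/n\quad\text{on }[S,t].\tag{23}$$

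The second equation in (22) then gives $|j(t)-j(s)|\le(t-s)(CJ(t)+C_S/n)/S$ for $s\in[S,t]$.

Let $\hat e$ solve

$$\partial_s\hat e=-(\gamma+a_n\theta_n)\hat e+b\langle\hat e\rangle+(1-y)\theta_nG,\qquad\hat e(S)=0.$$

Since $b,G\ge0$, we have $\hat e\ge0$. The function $s\mapsto e(s)+j(t)\hat e(s)$ solves the same linear equation with forcing $(1-y)\theta_nG\,(j(t)-j(s))+O(1/n)$. By Lemma 2, its norm at $s=t$ is at most $CJ(t)/S+C_S/n$. Hence

$$\big|(tj)'+\langle\hat e(t)\rangle j(t)\big|\le CJ(t)/S+C_S/n.$$

As $\langle\hat e\rangle\ge0$, this implies $(t|j|)'\le CJ(t)/S+C_S/n$ almost everywhere. Integrating from $S$ and using the monotonicity of $J$ gives $J(t)\le CJ(t)/S+C_S/n$.

Now fix $S\ge2C$. Then $J=O(1/n)$, and (23) gives $|\theta_n-\theta|=O(1/n)$ uniformly on $[S,S')$. For large $n$, this forces $S'=\infty$, which proves the uniform estimate.

By Proposition 1, $\theta_n(t)-\theta_n^*=\theta(t)-\theta^*+O(1/n)$ for all $t$. When $n\delta\to\infty$, the error is $o(\delta)$. The settling times follow by inverting (9). ∎
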